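# Streaming predictors for smooth nonlinear systems with distinct input delays: constant cost per sample and the worst-case limits of training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators have been proposed for predictor feedback because solving the predictor equation at every sample becomes expensive as the sampling period $h$ shrinks. We show that smooth plants allow this expense to be avoided without training. Suppose the plant and nominal feedback have locally Lipschitz second derivatives, the disturbance and predicted paths are bounded, and the inputs are sampled Lipschitz signals. After one initialization, a multilevel scheme delivers every predictor with error $O(h)$, uniformly in time, using at most 13 evaluations of the dynamics per sample and per distinct delay. Under the usual forward completeness and stabilizability assumptions, with compatible Lipschitz initial histories and small $h$, the closed loop is semi-globally practically stable. It is semi-globally exponentially stable if the nominal linearization is Hurwitz.

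We also determine the worst-case number of evaluations that a deterministic method needs for accuracy $\epsilon$ on plants of Hölder smoothness $s\ge1$, with fast sampling and arbitrary sampled Lipschitz inputs. Per unit time, the order is $\epsilon^{-1/s}$ for equal delays without disturbances. It is $\epsilon^{-2/s}$ if there are disturbances, or if the delays differ and a fastest input acts on the linearization. Offline training does not lower these orders until its budget is of the order needed to tabulate a vector field.

## I. Introduction

Consider the disturbed nonlinear plant

$$X(t)=X(0)+\int_0^t f\big(X(\sigma),U_1(\sigma-D_1),\dots,U_m(\sigma-D_m)\big)\,d\sigma+W(t).\tag{1}$$

Here $X\in\mathbb R^n$, the inputs are scalar, $f(0,0)=0$, and $0<D_1\le\dots\le D_m$. The accumulated disturbance $W$ is continuous, with $W(0)=0$. The state is measured at the multiples of $h$, and the inputs are held between them. Predictor feedback starts from a design for the delay-free plant.

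**Assumption 1.** The feedback $\kappa=(\kappa_1,\dots,\kappa_m)$ makes the origin of $\dot x=f(x,\kappa(x))$ globally asymptotically stable.

We take $\kappa(0)=0$ throughout, and use Assumption 1 only in Section III. Put $D_0=0$, $V_i(\sigma)=U_i(\sigma-D_i)$, $V^i=(V_i,\dots,V_m)$ and

$$g_i(x,u_i,\dots,u_m)=f\big(x,\kappa_1(x),\dots,\kappa_{i-1}(x),u_i,\dots,u_m\big).$$

The path predicted at time $t$ solves

$$p(t,t)=X(t),\qquad \partial_\sigma p(\sigma,t)=g_i\big(p(\sigma,t),V^i(\sigma)\big),\quad \sigma\in[t+D_{i-1},t+D_i].\tag{2}$$

The predictors are $P_i(t)=p(t+D_i,t)$, with $P_0=X$. The design of Bekiaris-Liberis and Krstic [2] is $U_i=\kappa_i(P_i)$.

Solving (2) by Euler's method with step $h$ gives error $O(h)$ and takes about $D_m/h$ evaluations of $f$ at every sample. Bajraktari, Bhan, Krstic and Shi [1] replace the numerical solve by $m$ trained neural operators, and report a speedup that grows as the grid is refined. This raises the question of how much computation a uniformly accurate predictor requires, and how much of it training can remove. We give three results.

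1. If $f$ and $\kappa$ have locally Lipschitz second derivatives, and the signals are bounded and regular, then 13 evaluations per sample and per distinct delay suffice for the order of accuracy of Euler's method (Theorem 6). No derivative of $f$ is evaluated.
2. For such plants, under forward completeness and compatible initial data, the scheme preserves stability semi-globally when $h$ is small. With a Hurwitz linearization, the approximation leaves no residual error (Theorem 8).
3. For every smoothness $s\ge1$ and fast sampling, we find the order of the deterministic worst-case online cost as a function of the training budget (Theorem 11). Without disturbances, distinct delays can square this cost.

*(a) Implementations of predictor feedback:* Numerical implementations of the nonlinear predictor of [3] are developed in [4], [5]. The scheme of [4] is globally stabilizing, with a state-dependent number of Euler steps at each measurement. Work can be saved by propagating a model between occasional resets [4], [6], or by using a chain of observers (see [7]). These designs do not track (2) arbitrarily well under a persistent disturbance, because the error depends on the reset interval or on the observer dynamics.

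*(b) Learning-based predictors:* Neural operator predictors were introduced in [8]. They were extended to distinct delays in [1] and to sampled measurements in [9]. These works prove that accurate networks exist and measure their speed experimentally. They do not bound the least possible cost.

*(c) Multilevel methods and complexity:* Our tools have the following origins. Evaluating fine discretizations rarely and coarse ones often is Heinrich's multilevel principle [10]. Daun and Heinrich [11] used it for the complexity of parametric initial value problems, which is the closest mathematical precedent. Their data depend smoothly on a parameter and are available in advance, whereas ours arrive causally and are not smooth in time. Correction by a difference of coarse solves appears in the parareal method [12], and updates at several rates appear in predictive control [13]. We also use rate-monotonic scheduling [14], expansions in iterated integrals [15], [16], and the hidden-bump method for lower bounds [18]. The order $\epsilon^{-1/s}$ for a single initial value problem is classical [17].

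*(d) Notation:* Vector norms are Euclidean, and derivatives carry the induced norms. For $s\ge1$ let $r=\lceil s\rceil-1$. We write $\|g\|_s$ for the largest of the suprema of the derivatives of orders $0,\dots,r$ and the $(s-r)$-Hölder constant of the $r$th derivative. The corresponding class is $\mathcal C^s$. Thus "locally $\mathcal C^1$" means locally Lipschitz, and "locally $\mathcal C^3$" means that the second derivatives are locally Lipschitz. Constants $c,C$ may change from line to line. Arithmetic on real numbers, rounding and table look-up have unit cost.

## II. A streaming view of predictors

The operators of [1] treat each pair of state and input history as a new problem. In operation, consecutive problems are almost identical, so we work with whole runs.

**Definition 2 (Runs).** Fix $B,\Lambda>0$ and $\alpha\in(0,1]$. A *run* on $[0,t_1]$ is a solution of (1) with held inputs for which the paths (2) exist and

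$$|(p(\sigma,t),V^i(\sigma))|\le B,\qquad t\in[0,t_1],\ \sigma\in[t+D_{i-1},t+D_i),\tag{3}$$

$$|W(t)-W(t')|\le\Lambda|t-t'|^\alpha,\qquad |t-t'|\le1,\tag{4}$$

$$|U_i(t)-U_i(t')|\le\Lambda(|t-t'|+h)^\alpha,\qquad t,t'\in[-D_i,t_1).\tag{5}$$

The run is *undisturbed* if $W=0$.

A bounded additive disturbance corresponds to $\alpha=1$. Exponents $\alpha<1/2$ allow Brownian paths on bounded intervals. The inputs need not equal $\kappa_i(P_i)$, so they may contain operator commands or feedforward terms.

Let $\chi$ be a smooth radial cutoff, equal to one on the ball of radius $B$ and zero outside radius $B+1$. Replacing $g_i$ by $\chi g_i$ changes no predictor of a run. Our algorithms use these truncated fields, and $M$ denotes $\max_i\|\chi g_i\|_s$. One evaluation of $g_i$ requires one of $f$ and at most one of $\kappa$.

For *stage* $i$, write

$$g=\chi g_i,\qquad \varphi=D_i-D_{i-1},\qquad v(\sigma)=V^i(\sigma+D_{i-1}).$$

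Let $\Phi_{a,b}$ be the flow of $\dot x=g(x,v(\sigma))$ from $a$ to $b$. Then $P_i(t)=\Phi_{t,t+\varphi}(P_{i-1}(t))$, and at time $t$ the signal $v$ is known on $[0,t+\varphi)$. A stage with $\varphi=0$ copies its input at no cost.

We use standard facts about flows on intervals of bounded length. The map $\Phi_{a,b}-\mathrm{id}$ has supremum and Lipschitz constant $O(b-a)$, and $\|\Phi_{a,b}-\mathrm{id}\|_s\le C$. Moreover, $\Phi_{a,b}(y)$ is Lipschitz in $(a,b,y)$. Hence

$$|P_i(t)-P_i(t')|\le C\big(|X(t)-X(t')|+|t-t'|\big),\tag{6}$$

with $C$ independent of the regularity of the inputs.

For smooth signals and $\sigma$ in the $i$th window, differentiating (2) gives

$$\partial_tp(\sigma,t)=J(\sigma,t)\Big[\dot P_{i-1}(t)-g_i\big(P_{i-1}(t),V^i(t+D_{i-1})\big)\Big],\tag{7}$$

where $J$ is the invertible transition matrix of the linearized equation. For $i=1$ the bracket is $\dot W$. For $i=2$ and $W=0$, it is the change in $f$ caused by applying $U_1(t)$ in place of $\kappa_1(P_1(t))$.

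With equal delays and no disturbance, all predicted paths therefore lie on one curve. Otherwise they can sweep out a surface, which explains the two exponents in Theorem 11. Formula (7) also shows that an error in a fast channel acts inside the later prediction windows. For this reason we do not use the source-free target system of [1, Lemma 11].

### A. Continuity of the discretization error

On a cell $[a,a+H]$, let $\bar v$ be the mean of $v$ and take the midpoint step

$$y\mapsto y+H\,g\big(y+\tfrac H2g(y,\bar v),\bar v\big).\tag{8}$$

Given a partition and two nodes $a\le b$, let $\Psi_{a,b}$ be the composition of the steps between them. Put $E_{a,b}=\Psi_{a,b}-\Phi_{a,b}$.

**Lemma 3.** *Let $\|g\|_3\le M$ and $g(0,0)=0$. Partition an interval of length at most $\bar D$ so that each cell has length at most $\omega\le\bar\omega$, and $v$ oscillates by at most $\omega$ on it. Then, for nodes $a\le b$,*

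$$|E_{a,b}(y)|+|\nabla E_{a,b}(y)|\le C(b-a)\omega^2,\tag{9}$$

$$|E_{a,b}(y)|\le C(b-a)\,\omega\,(|y|+\sup|v|),\tag{10}$$

*where $C$ depends only on $M,\bar D,\bar\omega$.*

*Proof.* Consider one cell $[a,a+H]$. Put $g_0=g(y,\bar v)$, $A=\partial_xg(y,\bar v)$ and $\mu=H|g_0|+\sup|v-\bar v|$. By Gronwall's inequality the exact solution satisfies $|x(\sigma)-y|\le C\mu$, and hence

$$|x(\sigma)-y-(\sigma-a)g_0|\le CH\mu .$$

Expand $g$ to first order at $(y,\bar v)$ and integrate. The term linear in $v-\bar v$ has integral zero, so

$$x(a+H)=y+Hg_0+\tfrac12H^2Ag_0+O\big(H\mu(H+\mu)\big).$$

The step (8) has the same expansion, so the local error is at most $CH\mu(H+\mu)$. We have both $\mu\le C\omega$ and $\mu\le C(|y|+\sup|v|)$.

The global error is at most $C$ times the sum of the local errors, since the exact flows are Lipschitz. The numerical iterates are bounded by $C(|y|+\sup|v|)$, since $|g(z)|\le M|z|$. This proves (10) and the bound on $|E_{a,b}|$ in (9). The latter used only $\|g\|_2$.

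For the derivative, apply that bound to the variational field $(x,\xi,v)\mapsto(g(x,v),\partial_xg(x,v)\xi)$, starting from a unit vector $\xi$. Its flow is $(\Phi,\nabla\Phi\,\xi)$, and its midpoint scheme is $(\Psi,\nabla\Psi\,\xi)$. All values of $\xi$ that occur satisfy $|\xi|\le C$, and on this convex region the field has $\mathcal C^2$ norm at most $C$. ∎

The next lemma is the key to the algorithm. A coarse solver may give a poor prediction, but it makes almost the same error on two nearby windows.

**Lemma 4.** *In the setting of Lemma 3, let $t',t,t'+\varphi,t+\varphi$ be nodes, with $\tau=t-t'\ge0$. Put $\Delta=|E_{t,t+\varphi}(y)-E_{t',t'+\varphi}(y')|$. Then*

$$\Delta\le C\omega^2(\tau+|y-y'|).\tag{11}$$

*If $|y|$, $|y'|$ and $\sup|v|$ are at most $G$, then also*

$$\Delta\le C\omega\tau G+C\omega^2|y-y'|.\tag{12}$$

*Proof.* If $\tau\ge\varphi$, bound the two errors separately by Lemma 3. Otherwise put $b=t'+\varphi$, $\tilde y=\Psi_{t',t}(y')$ and $F=\Phi_{b,t+\varphi}-\mathrm{id}$. Then

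$$E_{t,t+\varphi}(y)-E_{t,b}(y)=E_{b,t+\varphi}(\Psi_{t,b}(y))+F(\Psi_{t,b}(y))-F(\Phi_{t,b}(y)),$$

$$E_{t',b}(y')-E_{t,b}(\tilde y)=\Phi_{t,b}(\tilde y)-\Phi_{t,b}(\Phi_{t',t}(y')).$$

The intervals $[t',t]$ and $[b,t+\varphi]$ have length $\tau$, and $F$ has Lipschitz constant $C\tau$. Both right sides are therefore $O(\tau\omega^2)$ by (9), and $O(\tau\omega G)$ by (10). Finally,

$$|E_{t,b}(y)-E_{t,b}(\tilde y)|\le C\omega^2\big(|y-y'|+|\tilde y-y'|\big),$$

and $|\tilde y-y'|\le C\tau\min\{1,G\}$. ∎

### B. Multilevel streaming predictors

Let $h<1$, let $L$ be the least integer with $16^{-L}\le h$, and put $\tau_\ell=8^\ell h$. Then

$$2^L<2h^{-1/4},\qquad \tau_L<8h^{1/4}.\tag{13}$$

**Definition 5 (Streaming predictor).** Let $\hat P_0$ be the measured state. Stage $i$ receives $y(t)=\hat P_{i-1}(t)$ and runs levels $\ell=0,\dots,L$. At each positive multiple $t$ of $\tau_\ell$, level $\ell$ starts a job that computes a vector $Y_\ell(t)$ and is due at $t+\tau_\ell$.

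- Level $L$ computes $Y_L(t)=\Psi_{t,t+\varphi}(y(t))$ with $4^L$ equal cells.
- Level $\ell<L$ sets $t'=\tau_{\ell+1}\max\{\lfloor t/\tau_{\ell+1}\rfloor-1,0\}$. It divides $[t',t+\varphi]$ into $4^\ell$ equal cells, inserts the nodes $t$ and $t'+\varphi$, and computes

$$Y_\ell(t)=Y_{\ell+1}(t')+\Psi_{t,t+\varphi}(y(t))-\Psi_{t',t'+\varphi}(y(t')).\tag{14}$$

At initialization, the stages in turn compute $Y_L(0)$ and set every $Y_\ell(0)$ equal to it. The output at a sampling time $t$ is $\hat P_i(t)=Y_0(\max\{t-h,0\})$.

Thus each level takes the latest result due from the next finer level and brings it up to date. Everything a job needs is available when it starts, so the stages can run concurrently on separate processors.

**Theorem 6.** *Let $f$ and $\kappa$ be locally $\mathcal C^3$, and suppose $|\hat P_0-X|\le\nu$ at the sampling times.*

*(i) Initialization takes at most $8h^{-1/2}$ evaluations per stage. Afterwards, each stage meets all its deadlines with at most 13 evaluations of $g_i$, and $O(n+m)$ further arithmetic operations, in every sampling period.*

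*(ii) On every run, at every sampling time,*

$$|\hat P_i(t)-P_i(t)|\le C(h^\alpha+\nu),\qquad i=1,\dots,m.\tag{15}$$

*The constant depends only on $M,\Lambda,\alpha,m,D_m$. The bound remains valid if $h$ is replaced by $\sqrt h$ in (5).*

*Proof.* (i) The initial cost is $2\cdot4^L\le8h^{-1/2}$. The partition in (14) has at most $4^\ell+2$ cells, and each window omits at least one of them. A job of any level therefore needs at most $c_\ell=4(4^\ell+1)$ evaluations, and

$$\sum_{\ell\ge0}c_\ell8^{-\ell}=8+\tfrac{32}7<13 .$$

Provide 13 evaluation slots per period, and give each to the unfinished job of lowest level. Suppose the levels below $\ell$ meet their deadlines. Their periods divide $\tau_\ell$. During one period of level $\ell$ they therefore use at most $8^\ell\sum_{j<\ell}c_j8^{-j}$ of the $13\cdot8^\ell$ slots. At least $c_\ell$ slots remain, so level $\ell$ meets its deadline too.

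This schedule does not depend on the signals and can be fixed in advance. Each mean $\bar v$ takes $O(m)$ operations, using stored running integrals of the inputs.

(ii) Let $\nu_{i-1}$ bound $|\hat P_{i-1}-P_{i-1}|$, with $\nu_0=\nu$. Put $Y(t)=\Phi_{t,t+\varphi}(y(t))$, and let $a_\ell$ be the supremum of $|Y_\ell-Y|$ over the multiples of $\tau_\ell$ in the run.

By (13), level $\ell$ has cells of length at most $(D_m+16)4^{-\ell}$, and $\sqrt h\le4\cdot4^{-\ell}$. Lemmas 3 and 4 thus apply with $\omega=C4^{-\alpha\ell}$, even under the weaker form of (5). In particular, $a_L\le C16^{-\alpha L}\le Ch^\alpha$.

For $\ell<L$, equation (14) gives

$$Y_\ell(t)-Y(t)=Y_{\ell+1}(t')-Y(t')+E_{t,t+\varphi}(y(t))-E_{t',t'+\varphi}(y(t')).\tag{16}$$

Here $t-t'<16\tau_\ell\le16$. By (4) and (6), $|y(t)-y(t')|\le C\tau_\ell^\alpha+2\nu_{i-1}$. Hence (11) yields

$$a_\ell\le a_{\ell+1}+C2^{-\alpha\ell}h^\alpha+C16^{-\alpha\ell}\nu_{i-1}.$$

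Both series converge, so $a_0\le C(h^\alpha+\nu_{i-1})$. Also $|Y-P_i|\le C\nu_{i-1}$, and $P_i$ moves by at most $Ch^\alpha$ in one period. We may thus take $\nu_i=C(h^\alpha+\nu_{i-1})$, and induction on $i$ gives (15). ∎

With two delays, $D_2=0.6$ and $h=10^{-3}$, as in [1], one Euler sweep uses 600 evaluations per sample. Definition 5 uses at most 26, and this bound does not change when $h$ is reduced. The two errors have the same order, but we make no claim that their constants agree.

Memory between samples is essential. Consider $\dot X=U_1(t-D_1)$ and a memoryless approximator that reads $k$ fixed samples of a Lipschitz history, with $k$ at most a small multiple of $1/h$. Placing a tent in each gap changes the predictor by at least $c/k$ without changing what is read. Such an approximator, neural or not, must read order $1/h$ values per call to achieve error $O(h)$.

## III. Stability under streaming predictors

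We add the completeness hypothesis of [1], [2]. Their input-to-state stability hypothesis is not needed.

**Assumption 7.** Each system $\dot x=g_i(x,v)$, $i=1,\dots,m$, is forward complete.

The feedback and the size of the closed-loop state are

$$U_i(t)=\kappa_i\big(\hat P_i(h\lfloor t/h\rfloor)\big),\qquad \Gamma(t)=|X(t)|+\sum_{i=1}^m\sup_{[t-D_i,t)}|U_i|.\tag{17}$$

**Theorem 8.** *Let $f$ and $\kappa$ be locally $\mathcal C^3$, and let Assumptions 1 and 7 hold. There is $\beta\in\mathcal{KL}$ such that, for all $\Omega,\Lambda_0,\delta>0$, there are a cutoff radius $B$ and constants $\eta,C>0$ with the following property. Suppose that*

- *$h\le\eta$, $\nu\le h$, and $W$ has Lipschitz constant $\bar w\le\eta$;*
- *$\Gamma(0)\le\Omega$;*
- *each initial history, extended by the value $\kappa_i(P_i(0))$ at time zero, satisfies (5) on $[-D_i,0]$ with $\alpha=1$ and $\Lambda=\Lambda_0$.*

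*Then the loop (1), (17) satisfies $|\hat P_i-P_i|\le Ch$ at all sampling times, and*

$$\Gamma(t)\le\beta(\Gamma(0),t)+\delta,\qquad t\ge0.\tag{18}$$

*If the Jacobian of $x\mapsto f(x,\kappa(x))$ at zero is Hurwitz, the constants can be chosen so that also*

$$\Gamma(t)\le C\big(e^{-\lambda t}\Gamma(0)+\bar w+\nu\big),\qquad t\ge0,\tag{19}$$

*with $\lambda>0$ independent of $h$.*

The last condition is a sampled Lipschitz form of the compatibility condition in [2]. Regularity is assumed only for the initial histories. For later inputs it must be proved, because they depend on the approximation errors. The estimate (19) contains no discretization residual, so without disturbance and measurement error the state converges to zero at a fixed $h$.

### A. The exact closed loop

The following is the argument of [2, Theorem 2], recorded for histories that need not be continuous.

**Lemma 9.** *There is $\beta\in\mathcal{KL}$ such that, from any state and bounded measurable histories at time $t_0$, the undisturbed loop $U_i^*=\kappa_i(P_i^*)$ has a solution with $\Gamma^*(t)\le\beta(\Gamma^*(t_0),t-t_0)$. In the Hurwitz case, for each $\Omega$ there are $K\ge1$ and $\lambda_0>0$ with $\Gamma^*(t)\le Ke^{-\lambda_0(t-t_0)}\Gamma^*(t_0)$ whenever $\Gamma^*(t_0)\le\Omega$.*

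*Proof.* Let $X^*=p(\cdot,t_0)$ on $[t_0,t_0+D_m]$, and continue it by $\dot x=f(x,\kappa(x))$. Set $U_i^*(t)=\kappa_i(X^*(t+D_i))$ for $t\ge t_0$. Then $X^*$ solves the plant equation, and it solves (2) for every $t\ge t_0$. Hence $P_i^*(t)=X^*(t+D_i)$, as required.

For a forward complete, locally Lipschitz system with equilibrium zero, solutions on a fixed time interval satisfy $|x|\le\gamma(|x(0)|+\sup|v|)$, with $\gamma\in\mathcal K_\infty$ linear near zero [4, Section 2, (C2)]. Applying this to each window bounds $p(\cdot,t_0)$ by such a function of $\Gamma^*(t_0)$. Assumption 1 then gives the first estimate. Together with a Hurwitz linearization, it implies exponential stability on bounded sets, which gives the second. ∎

### B. Stability of the sampled loop

*Proof of Theorem 8.* Put $\Omega_1=\beta(\Omega,0)+1$. Choose $B$ so that $\Gamma(t)\le\Omega_1$ implies (3) at time $t$ with $B-1$ in place of $B$. Apply the cutoff also to the plant, the exact predictors and the functions $\kappa_i$ in (17). All maps in this truncated loop are bounded and globally Lipschitz, and the proof of Theorem 6 applies without (3). We will show that $\Gamma\le\Omega_1$ and $|\hat P_i-P_i|\le1$. The added cutoffs are then inactive, so the solution is that of the original loop.

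*Step 1: the inputs stay regular.* Take $\eta<1$. Then $X$ has Lipschitz constant $M+1$. By (6), each $\kappa_i(P_i(t))$ has a Lipschitz constant $\Lambda_1$ that does not depend on the regularity of the inputs. Put

$$\Lambda=\Lambda_0+\Lambda_1+1,\qquad e_i(t)=U_i(t)-\kappa_i(P_i(t)).$$

Suppose the inputs before time $kh$ satisfy (5) with $\alpha=1$, this $\Lambda$, and $\sqrt h$ in place of $h$. This holds for $k=0$. Theorem 6 gives $|\hat P_i-P_i|\le Ch$ up to and including time $kh$, with $C$ independent of $k$. For small $h$, it follows that $|e_i|\le Ch\le\sqrt h/2$ on $[0,(k+1)h)$. By compatibility, for $t,t'<(k+1)h$,

$$|U_i(t)-U_i(t')|\le(\Lambda_0+\Lambda_1)(|t-t'|+h)+\sqrt h\le\Lambda(|t-t'|+\sqrt h).$$

By induction, both $O(h)$ bounds hold for all time.

*Step 2: comparison with the exact loop.* Suppose $\Gamma(t_0)\le\Omega$, and take the solution of Lemma 9 with the same data at $t_0$. It also solves the truncated equations. Put $I(t)=\int_{t_0}^t|U-U^*|$. On $[t_0,t_0+S]$, Gronwall's inequality gives

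$$|X-X^*|\le C_S(I+\bar w),\qquad |P_i-P_i^*|\le C(|X-X^*|+I).$$

Thus $|U-U^*|\le|e|+C_S(I+\bar w)$. A second application gives

$$|\Gamma-\Gamma^*|\le C_S\Big(\sup_{[t_0,t_0+S]}|e|+\bar w\Big)\quad\text{on }[t_0,t_0+S].\tag{20}$$

Choose $0<\delta_1\le\min\{1,\Omega,\delta\}$ with $\beta(\delta_1,0)\le\delta/2$. Then choose $S\ge1$ with $\beta(\Omega,S)\le\delta_1/2$. In the Hurwitz case, also require $Ke^{-\lambda_0S}\le1/4$. For small $\eta$, the right side of (20) is at most $\delta_1/2$. Induction gives $\Gamma(kS)\le\delta_1$ for all $k\ge1$. Applying (20) on each interval now gives (18) and $\Gamma\le\Omega_1$.

*Step 3: the error shrinks with the state.* Fix $t$, and let $G$ be $\bar w$ plus the supremum of $\Gamma$ on $[\max\{t-1,0\},t]$. By (13), $U(t)$ depends only on jobs started within time $Ch^{1/4}\le1$ before $t$. On that interval $P_i$ has magnitude and Lipschitz constant at most $CG$, because the truncated fields satisfy $|g(z)|\le M|z|$.

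Let $\nu_{i-1}$ now bound the error in the values of $\hat P_{i-1}$ used by those jobs. Estimate (16) by (12). Level $\ell<L$ contributes at most

$$C2^\ell h\,(G+\nu_{i-1})+C16^{-\ell}\nu_{i-1}.$$

By (10), level $L$ contributes at most $C\sqrt h\,(G+\nu_{i-1})$. Since $2^Lh\le2h^{3/4}$, we may take $\nu_i=C(\sqrt h\,G+\nu_{i-1})$. This also absorbs the one-period lag, which costs $ChG$, as does the hold. Therefore

$$|e(t)|\le C(\sqrt h\,G+\nu).\tag{21}$$

*Step 4: exponential decay.* Put $a_k=\Gamma(kS)$, $b_k=\sup_{[kS,(k+1)S]}\Gamma$ and $b_{-1}=0$. In the Hurwitz case, (20) and (21) give

$$a_{k+1}\le\tfrac14a_k+\zeta_k,\qquad b_k\le Ka_k+\zeta_k,\qquad \zeta_k=C\sqrt h\,(b_k+b_{k-1})+C(\bar w+\nu).$$

For small $h$, the second inequality yields $b_k\le2Ka_k+C\sqrt h\,b_{k-1}+C(\bar w+\nu)$. After reducing $h$ further,

$$a_{k+1}+\frac{b_k}{16K}\le\frac12\Big(a_k+\frac{b_{k-1}}{16K}\Big)+C(\bar w+\nu).$$

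Iterating proves (19). ∎

## IV. The optimal cost of prediction

We now allow any algorithm, including a trained one. Fix $s\ge1$, $B,\Lambda,\mu_0>0$ and $\alpha=1$. Fix also a smooth nominal plant $f^0$ and a smooth $\kappa$, both vanishing at zero. The true plant is known to belong to

$$\mathcal F=\{f:\ \|f-f^0\|_s\le\mu_0,\ f(0,0)=0\}.$$

**Definition 10 (Training and online budgets).** A $(T,R)$-*algorithm* is deterministic, knows all problem data except $f$, and may evaluate $f$ at adaptively chosen points. It makes at most $T$ evaluations before seeing the run. At each sampling time $t$, it receives $X(t)$ and the inputs before $t$. It then returns $\hat P_1(t),\dots,\hat P_m(t)$, having made at most $R(1+t)$ online evaluations in total. Its arithmetic and memory are unrestricted.

Let $R^*$ be the infimum of those $R$ for which some $(T,R)$-algorithm has error at most $\epsilon$ for every $f\in\mathcal F$, every run of a specified kind, and every sampling time.

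A neural operator trained with a fixed seed on numerically generated data is a $(T,0)$-algorithm. Here $T$ counts the evaluations spent generating the data.

**Theorem 11.** *Let $d=n+m$ and $N=\epsilon^{-1/s}$, and let $q$ be the number of inputs with the shortest delay. There are $c,C>0$, independent of $\epsilon,h,T$, such that the following holds for $\epsilon\le c$ and $h\le c/N$. In row (c), assume also that $\partial_{u_1}f^0(0,0)\ne0$.*

| | Runs | Training budget | Online rate |
|---|---|---|---|
| (a) | all | $T\le cN^d$ | $cN^2\le R^*\le CN^2$ |
| (b) | undisturbed, $q=m$ | $T\le cN^d$ | $cN\le R^*\le CN$ |
| (c) | undisturbed, $q<m$ | $T\le cN^{d-q}$ | $cN^2\le R^*\le CN^2$ |
| (d) | undisturbed, $q<m$ | $CN^{d-q}\le T\le cN^d$ | $cN\le R^*\le CN$ |
| (e) | all | $T\ge CN^d$ | $R^*=0$ |

*The rate $CN^2$ is attained with $T=0$ by an algorithm that, after initialization, performs $O(1+hN^2)$ operations of all kinds in each sampling period.*

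We note three consequences before the proof.

First, take $\epsilon$ to be a sufficiently large fixed multiple of $h$. In rows (a) and (c), the number of evaluations per sample is then of order $h^{1-2/s}$. It stays bounded as $h\to0$ exactly when $s\ge2$. For Lipschitz plants, the class considered in [1], recomputing by Euler's method is optimal in order.

Second, rows (b) and (c) show that distinct delays square the cost. The exponent does not increase further with the number of distinct delays.

Third, a predictor that never evaluates $f$ online needs order $N^{n+m}$ training evaluations, whatever its architecture. The streaming algorithm runs for a time of order $N^{n+m-2}$ before it has used that many.

### A. Upper bounds

Let $\rho$ be a small positive multiple of $h$. We construct algorithms with error $C\rho^s$. Since $h\le c/N$, we can then choose $\rho$ of order $1/N$ so that the error is at most $\epsilon$. Constants may now depend on $n$.

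We use the following interpolation fact. The set $\mathcal S=\{\gamma\in\mathbb N_0^k:|\gamma|_1\le r\}$ is unisolvent for polynomials of degree at most $r$ in $k$ variables. If $\|F\|_s\le C$, its interpolant on $z+\rho\mathcal S$ has bounded coefficients about $z$. The interpolant differs from $F$ by $O(\rho^s)$ within distance $O(\rho)$ of $z$. This remains true when the data have errors $O(\rho^s)$. To see all this, subtract the Taylor polynomial of $F$ and rescale by $\rho$.

**Lemma 12.** *Let $0\le b-a\le2\rho$, and let $y$ lie in a fixed bounded set. Then $\Phi_{a,b}(y)$ can be computed with error $O(\rho^{s+1})$ in $O(1)$ operations. The computation uses $g$ only at points of the lattice of mesh $\rho$ within distance $O(\rho)$ of $(y,v(a))$. It also uses a record of $v$ that costs $O(1)$ operations per sampling period to maintain.*

*Proof.* Interpolate $g$ as above, with $z$ the nearest lattice point. Write the result as $\sum_{|\gamma|_1\le r}v^\gamma G_\gamma(x)$, where the $G_\gamma$ are polynomial vector fields with bounded coefficients. By (5), the true pair $(x,v)$ stays within $O(\rho)$ of $z$. It thus solves the polynomial equation with defect $O(\rho^s)$. The solution $\tilde x$ of that equation from $y$ therefore satisfies $\tilde x(b)=\Phi_{a,b}(y)+O(\rho^{s+1})$.

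Regard the $G_\gamma$ as differential operators. Repeated use of the fundamental theorem of calculus gives

$$\tilde x(b)=y+\sum_{k=1}^{r+1}\ \sum_{\gamma_1,\dots,\gamma_k}(G_{\gamma_1}\cdots G_{\gamma_k}\mathrm{id})(y)\ \mathbf I_{a,b}^{\gamma_1\dots\gamma_k}+O(\rho^{r+2}),$$

$$\mathbf I_{a,b}^{\gamma_1\dots\gamma_k}=\int_{a<\sigma_1<\dots<\sigma_k<b}v(\sigma_1)^{\gamma_1}\cdots v(\sigma_k)^{\gamma_k}\,d\sigma .$$

The remainder is $O(\rho^{s+1})$, because $r+1\ge s$.

With constant term one, these integrals form an element of a truncated tensor algebra of fixed dimension. Chen's identity [16] states that $\mathbf I_{0,b}=\mathbf I_{0,a}\otimes\mathbf I_{a,b}$. The signal $v$ is piecewise constant, with at most $m$ jumps per period. Storing $\mathbf I_{0,\sigma}$ at the possible jump times therefore costs $O(1)$ per period. Any $\mathbf I_{a,b}=\mathbf I_{0,a}^{-1}\otimes\mathbf I_{0,b}$ is then obtained in $O(1)$ operations. ∎

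Call this step $\tilde\Phi_{a,b}$. Since the exact flows are Lipschitz, $O(1/\rho)$ consecutive steps solve the equation over a bounded interval with error $O(\rho^s)$.

*The rate $N^2$.* Consider one stage, with $2\rho\le\varphi$. Assume inductively that its input $y=\hat P_{i-1}$ has error $O(\rho^s)$. Put $t_j=j\rho$.

During $[t_j,t_{j+1})$, compute $\Phi_{t_j+2\rho,\,t_j+\varphi}-\mathrm{id}$ at the points $y(t_j)+\rho\mathcal S$, with error $O(\rho^s)$. Spread this work evenly over the interval. Interpolate the values and add the identity, obtaining a polynomial map $\Pi_j$. At the sampling times $t\in[t_{j+1},t_{j+2})$, return

$$\hat P_i(t)=\tilde\Phi_{t_j+\varphi,\,t+\varphi}\circ\Pi_j\circ\tilde\Phi_{t,\,t_j+2\rho}\big(y(t)\big).\tag{22}$$

The map $\Pi_0$ is computed at initialization and is also used on $[0,t_1)$.

By (6), the argument of $\Pi_j$ lies within $O(\rho)$ of $y(t_j)$. Each of the three maps in (22) is therefore within $O(\rho^s)$ of the corresponding exact flow, at the point where it is used. Hence $|\hat P_i-P_i|\le C\rho^s$.

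Each $\Pi_j$ costs $O(1/\rho)$ operations and evaluations. For fixed $j$, the outer steps in (22) use only $O(1)$ lattice values, which we store. The totals are $O(\rho^{-2})$ evaluations per unit time and $O(1+h\rho^{-2})$ operations per period. This proves the upper bounds in (a) and (c), and the last assertion of the theorem.

*The undisturbed first stage.* If $W=0$, then $P_1(t)=\Phi_{t',\,t+D_1}(X(t'))$ for all $t'\le t$. Restart from a measurement at intervals of length between one and two. Advance by steps of length $\rho$ as inputs become known, and reach each output time by a partial step. With lattice values stored, this takes $O((1+t)/\rho)$ evaluations and has error $O(\rho^s)$. For $q=m$ there is no other nontrivial stage, which proves the upper bound in (b).

*Training.* Stage $i$ uses only lattice values of $\chi g_i$, a compactly supported function of $d-i+1$ variables. These can all be computed beforehand with $O(N^{d-i+1})$ evaluations. Tabulating the stages $i>q$ gives the upper bound in (d). Tabulating all stages gives (e).

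### B. Lower bounds

We treat three cases together:

- (A) $(i,k)=(1,2)$, with a disturbance;
- (B) $(i,k)=(1,1)$, undisturbed;
- (C) $(i,k)=(q+1,2)$, undisturbed, under the hypotheses of row (c).

Put $d_i=d-i+1$. We show that no algorithm with $T\le cN^{d_i}$ and $R\le cN^k$ has error at most $\epsilon$. Case (A) gives row (a), case (B) gives rows (b) and (d), and case (C) gives row (c).

*Step 1: a family of runs.* For the moment, use the plant $f^0$ and unsampled inputs. For $\theta=(\xi,u)\in\mathbb R^n\times\mathbb R^{m-i+1}$, prescribe

$$X(D_{i-1})=\xi,\qquad V^i(\sigma)=u+\big(0,\dots,0,\eta(\sigma-D_{i-1})\big).$$

Let $\mathbf e$ be the first coordinate vector of $\mathbb R^n$. In (A), take $W(t)=\eta t\,\mathbf e$. In (C), take $V_1\equiv\eta$ and $V_2=\dots=V_q\equiv0$, and obtain $X(0)$ by solving backward.

Fix a small $\eta\in(0,\Lambda]$. By continuous dependence, for small $\theta$ and $t\in[0,1]$ all paths exist and satisfy (3) with $B/2$. Consider the smooth map

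$$z(\sigma,t,\theta)=\big(p(\sigma,t),V^i(\sigma)\big)\in\mathbb R^{d_i}$$

on the $i$th window, near $(\sigma,t,\theta)=(D_i,0,0)$. At that point it has three properties.

- The matrix $\partial_\theta z$ is block triangular with diagonal blocks $J$ and the identity, so it is invertible.
- The last component of $\partial_\sigma z$ is $\eta$, and that of $\partial_tz$ is zero.
- In (A) and (C), $\partial_tz\ne0$. Indeed, the bracket in (7) is $\eta\mathbf e$ in (A). In (C) it is $f^0(0,\eta,0,\dots,0)$, which is nonzero for small $\eta$.

Let $Q=[D_i-\delta,D_i]\times[0,\delta]$ if $k=2$, and $Q=[D_i-\delta,D_i]\times\{0\}$ if $k=1$. Take $\delta$ and a ball $\Theta$ about zero sufficiently small. Then $z$ is uniformly bi-Lipschitz on $Q$ for fixed $\theta\in\Theta$, and on $\Theta$ for fixed $(\sigma,t)\in Q$. Require also

$$3\delta\le D_i-D_{i-1},\qquad 72K\delta\le1,\tag{23}$$

where $K\ge1$ is a Lipschitz constant of the nominal $g_i$ on the ball of radius $B$.

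To obtain runs, sample and hold the ramp $U_m$, keeping $X(0)$ fixed. This changes $z$ by $O(h)$.

*Step 2: a path that the algorithm has not examined.* Put $\rho=A/N$, with $A\ge1$ to be chosen. Train the algorithm on $f^0$. Let $Z_0$ consist of the origin and the projections of the training points onto the coordinates $(x,u_i,\dots,u_m)$.

For fixed $(\sigma,t)$, the parameters $\theta$ for which $z$ lies within $5\rho$ of a given point form a set of measure $O(\rho^{d_i})$. By Fubini's theorem, there is $\theta\in\Theta$ for which the fraction of $Q$ mapped within $5\rho$ of $Z_0$ is at most $C(T+1)\rho^{d_i}$.

Give the algorithm the sampled run with this $\theta$ up to time $\delta$, still answering with $f^0$. It makes at most $2R$ further evaluations. Add their projections to $Z_0$, obtaining $Z$. The fraction of $Q$ mapped within $5\rho$ of $Z$ is at most

$$C(T+1)\rho^{d_i}+CR\rho^k\le\tfrac12,$$

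provided $c$ is small in terms of $A$.

There is thus a time in $[0,\delta]$ whose unsampled path is farther than $5\rho$ from $Z$ on a set $\Sigma\subset[D_i-\delta,D_i]$ of measure at least $\delta/2$. Round this time down to a sampling time $t$. Since $h\le c\rho$, the sampled path at $t$ is farther than $4\rho$ from $Z$ on $\Sigma$.

*Step 3: a second plant with the same observations.* Mollify the indicator of $\{\operatorname{dist}(\cdot,Z)>2\rho\}$ at scale $\rho$. The result $b_0$ takes values in $[0,1]$, vanishes on $Z$, and equals one at distance greater than $3\rho$ from $Z$. Its derivatives of order $j$ are $O(\rho^{-j})$.

Let $\psi(u_m)\in[0,1]$ be a smooth step, zero for $u_m\le V_m(D_i-2\delta)$ and one for $u_m\ge V_m(D_i-3\delta/2)$. These thresholds refer to the unsampled ramp. Define

$$f=f^0+\mu\rho^s\,\psi(u_m)\,b_0(x,u_i,\dots,u_m)\,\mathbf e .$$

For a small $\mu\in(0,1]$, independent of $Z$ and of $\rho\le1$, this plant belongs to $\mathcal F$.

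With the same sampled inputs, the added term vanishes for $\sigma\le D_i-2\delta$. By (23), the measurements up to $t$ and the value $P_{i-1}(t)$ are unchanged. All predicted paths change by $O(\rho^s)$, so we have a run of $f$ on $[0,t]$. The two plants agree at every evaluated point. The algorithm therefore returns the same $\hat P_i(t)$ for both.

*Step 4: the predictors differ.* Let $\Delta(\sigma)$ be the path predicted at time $t$ for $f$, minus that for $f^0$. It vanishes up to $D_i-2\delta$, and the rest of the $i$th window has length at most $3\delta$. Gronwall's inequality and (23) give

$$|\Delta|\le3\delta e^{3K\delta}\mu\rho^s\le6\delta\mu\rho^s\le\rho .$$

On $\Sigma$, the perturbed path is thus farther than $3\rho$ from $Z$. Also $\psi=1$ there, once $h\le\delta/2$. The added term equals $\mu\rho^s\mathbf e$ on $\Sigma$, and is a nonnegative multiple of $\mathbf e$ elsewhere. Hence

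$$\mathbf e^{\top}\Delta(t+D_i)\ge\mu\rho^s\big(\tfrac12\delta-18K\delta^2\big)\ge\tfrac14\mu\delta A^s\epsilon .$$

Choose $A^s=12/(\mu\delta)$. The two predictors then differ by at least $3\epsilon$, so the common output cannot be within $\epsilon$ of both. This completes the proof of Theorem 11. ∎

## V. Conclusion and Future Work

For plants and feedbacks with locally Lipschitz second derivatives, the predictors for distinct delays can be tracked along bounded, regular runs at a fixed cost per sample. The scheme needs no training and, under the hypotheses of Theorem 8, preserves stability semi-globally. For general smoothness, the optimal deterministic cost depends on whether the predicted paths form a curve or a surface. Training changes its order only at the budgets needed to tabulate the corresponding vector fields.

The results have limits. The error constants are not optimized and can grow exponentially with the delays, and we report no simulations. The lower bounds concern uniform prediction accuracy over a smoothness class and over all runs of the stated kind. They do not exclude cheaper methods for a structured plant, or for stabilization alone. We leave open the optimal cost of randomized algorithms, the sharp dependence on the delays, and closed-loop stability under Brownian noise.
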